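\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{pbm}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Distributed Nonlinear MPC with Data Compression and Arbitrary Delays: A Sharp Plant-Independent Small Gain Condition for Damped Replanning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies non-iterative distributed nonlinear model predictive control (NMPC) of constrained, dynamically decoupled, disturbance-free agents that exchange compressed plans over a directed network. El-Ferik, Siddiqui and Lewis obtained practical stability for bounded delays under a small gain condition on the closed-loop trajectories. We add a quadratic penalty on plan revisions and derive a gain matrix $\Gamma$ from the cost weights alone. For standard terminal conditions and costs of quadratic type, $\rho(\Gamma)<1$ gives convergence to the exact formation under arbitrary delays and losses, with any compressor whose output is shrunk by its error bound. Convergence is exponential if the cost of a plan is bounded by a quadratic function of its states. The condition can always be met by local tuning, however strong the coupling. Its threshold is sharp: for a common horizon and $\rho(\Gamma)>1$, there are bilinear agents with binary inputs for which the closed loop diverges. Given conflict-free initial plans and separated terminal sets, a minimum distance at the sampling instants can be enforced without changing the condition.
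\end{abstract}

\section{Introduction}
Vehicles that share their intended trajectories can keep a formation while each solves only a small optimal control problem. The difficulty is that each vehicle then reacts to plans that are out of date and known only approximately. Franco et al.\ \cite{Franco} treated delayed plans as disturbance inputs and proved stability under a small gain condition. El-Ferik, Siddiqui and Lewis \cite{ESL} added neural network (NN) compression, random delays and a repelling potential. Their main result \cite[Thm.~4]{ESL} is input-to-state practical stability (ISpS) of the team. It assumes bounded delays and an inequality between the Lyapunov functions of neighbors along the closed loop, and it leaves a residual error due to compression. Other designs rely on compatibility constraints \cite{DM}, Lyapunov constraints \cite{Hermans,NS} or sequential updates \cite{MRA}. Bounded delays are handled in \cite{Wei} and in \cite{PVG}, where local exponential stability holds for sufficiently many iterations per sample. Quantized iterations are analyzed through sufficient small gain conditions in \cite{Yang}, and learned encoders are studied in \cite{Schiz}. Several of these works allow coupled dynamics or disturbances, which we do not. Closest to our design is the move suppression of Dunbar and Caveney \cite{DC}, which penalizes departures from the previously announced plan. Sufficient conditions on its weight were derived for unidirectional platoons by Zheng et al.\ \cite{Zheng}, and for topologies with cycles by Shaham and Pad{\i}r \cite{SP}. These two papers use unsquared norms and exact plans from the preceding sample. The latter notes that no stability proof was known for squared norms on general topologies.

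In this note, we determine how much quadratic move suppression, or \emph{damping}, is needed to stabilize the scheme of \cite{ESL} for all plants and all delays. The analysis follows the successive predictions that an agent makes for one fixed future instant. Any stale copy of such a prediction is bounded by its final value plus the total length of its revisions, and the damping term pays for this length. We assume nominal decoupled dynamics, the terminal condition of \cite{ESL} at zero neighbor error, a quadratic lower bound on the stage cost and a bilinear bound on the coupling. The last two hold for the quadratic costs used in \cite{ESL}. The contributions are as follows.
(a) An explicit condition $\rho(\Gamma)<1$ on the cost weights gives convergence from all feasible initial plans, on any directed graph and with no bound on delays or losses. With a quadratic upper bound on the cost, the convergence is exponential (Theorem~\ref{T:team}).
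(b) The residual error of \cite{ESL} vanishes at a fixed compression accuracy if the decoded plans are shrunk by their error bound.
(c) For any coupling strength, each agent can meet the condition using only its own weights, with estimates that do not depend on the size of the team.
(d) For a common horizon, no condition on these weights can cover a case with $\rho(\Gamma)>1$. For identical weights, even ideal links need more than half as much damping (Theorem~\ref{T:converse}). We know of no earlier matching necessary condition for schemes of this kind.
(e) Hard collision avoidance from conflict-free initial plans and separated terminal sets leaves the condition unchanged (Theorem~\ref{T:CA}).
We also give sufficient conditions for the undamped cost and for costs without quadratic bounds. The shrinkage in (b) is Donoho's soft thresholding \cite{Donoho}, and the protocol in (e) adapts the reservation methods of \cite{Purwin,Yared}.

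\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. Vector inequalities are componentwise. A system with state $x$ and input $w$ is ISpS if
\begin{equation}\label{E:ISpS}
|x_t|\le\beta(|x_0|,t)+\gamma(|w|_\infty)+c
\end{equation}
for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c\ge0$. On a bounded invariant set this always holds for large $c$, so the size of $c$ is what matters.

We use two facts about a nonnegative square matrix $\Gamma$ \cite[Ch.~8]{HJ}. First, there is a nonzero $p\ge0$ with $\Gamma p=\rho(\Gamma)p$. Second, if $\rho(\Gamma)<1$, then $(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k$ is nonnegative. In that case $p=(I-\Gamma)^{-1}\mathbf 1$ satisfies $\Gamma p=p-\mathbf 1$, so that
\begin{equation}\label{E:p}
p\ge\mathbf 1,\qquad \Gamma p\le\vartheta p\quad\text{for some }\vartheta\in(0,1).
\end{equation}

\subsection{Distributed Multi-Agent NMPC with Damping}
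Consider $N$ agents $A^i$ with dynamics and constraints
\begin{equation}\label{E:sys}
x^i_{t+1}=f^i(x^i_t,u^i_t),\qquad x^i_t\in X^i,\quad u^i_t\in U^i .
\end{equation}
As in the analysis of \cite{ESL}, $x^i$ is the deviation of $A^i$ from its own known place in the formation. No continuity or convexity is assumed. Agent $A^i$ receives data from a set $G^i$ of other agents, and the resulting directed graph is arbitrary.

The horizon of $A^i$ is $H_i\ge2$, and $H=\max_iH_i$. A \emph{feasible plan} at time $t$ is a sequence $\pi=(x_t,\dots,x_{t+H_i};u_t,\dots,u_{t+H_i-1})$ that starts at $x^i_t$, obeys \eqref{E:sys} and ends in a terminal set $X^i_f\subseteq X^i$. Its size is $|\pi|=(\sum_l|x_l|^2)^{1/2}$. The plan selected at time $t$ is $\pi^i_t$. Its states are $x^i_{l|t}$, and we put $x^i_{l|t}=0$ for $l>t+H_i$. The \emph{shifted plan} $\hat\pi^i_t$ is obtained from $\pi^i_{t-1}$ by deleting the first step and appending one step of an auxiliary law $k^i_f$.

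Let $\tilde w^i_{l|t}=(\tilde w^{ij}_{l|t})_{j\in G^i}$ be the estimates that $A^i$ holds at time $t$ of its neighbors' states at time $l$. For $t\ge1$ the local cost is
\begin{equation}\label{E:cost}
J^i_t(\pi)=\sum_{l=t}^{t+H_i-1}\big[h^i(x_l,u_l)+q^i(x_l,\tilde w^i_{l|t})\big]+h^i_f(x_{t+H_i})
+\sum_{k=1}^{H_i-1}\mu^i_k\,|x_{t+k}-x^i_{t+k|t-1}|^2 ,
\end{equation}
where $h^i,q^i,h^i_f\ge0$. The cost of \cite{ESL} is the case $\mu^i_k=0$. Unless stated otherwise, all $\mu^i_k$ are positive. Damping does not restrict the feasible set. Its gradient vanishes at the shifted plan, so it does not create the dead zone of an unsquared norm. The \emph{own cost} of a plan is
\[
V^i(\pi)=\sum_{l=t}^{t+H_i-1}\ell^i(x_l,u_l)+h^i_f(x_{t+H_i}),\qquad \ell^i(x,u)=h^i(x,u)+q^i(x,0),
\]
and we write $V^i_t=V^i(\pi^i_t)$.

\begin{assump}\label{A:cost}
There are $a_i>0$ and $s_{ij}\ge0$, with $s_{ij}=0$ for $j\notin G^i$, such that:

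(i) $\ell^i(x,u)\ge a_i|x|^2$ on $X^i\times U^i$;

(ii) for $x\in X^i_f$, the input $u=k^i_f(x)$ satisfies $u\in U^i$, $f^i(x,u)\in X^i_f$ and
\[
h^i_f(f^i(x,u))-h^i_f(x)\le-\ell^i(x,u);
\]

(iii) for $x,x'\in X^i$ and all $w=(w^j)_{j\in G^i}$,
\[
|q^i(x,w)-q^i(x',w)-q^i(x,0)+q^i(x',0)|\le2|x-x'|\sum\nolimits_js_{ij}|w^j| .
\]
\end{assump}
We put $s_i=\sum_js_{ij}$. Item (ii) is the terminal condition of \cite[Thm.~2]{ESL} at $\tilde w=0$. For $h^i=x^TQ^ix+u^TR^iu$ and $q^i=\sum_j(x-w^j)^TS^{ij}(x-w^j)$ with positive definite weights, (i) and (iii) hold with $a_i=\lambda_{\min}(Q^i+\sum_jS^{ij})$ and $s_{ij}=\lambda_{\max}(S^{ij})$. By (ii), the shifted plan is feasible. By (i) and (ii), $h^i_f(x)\ge a_i|x|^2$ on $X^i_f$, and
\begin{equation}\label{E:basic}
V^i(\pi)\ge a_i|\pi|^2,\qquad V^i(\hat\pi^i_t)\le V^i_{t-1}-a_i|x^i_{t-1}|^2 .
\end{equation}
The next assumption is needed only for exponential estimates.

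\begin{assump}\label{A:upper}
There is $\kappa_i$ such that $V^i(\pi)\le\kappa_i|\pi|^2$ for every feasible plan.
\end{assump}
This holds for quadratic costs if $|u|$ is bounded by a multiple of $|x|+|f^i(x,u)|$. An example is an input-affine plant with linearly bounded drift and uniformly injective input matrix.

\begin{pbm}\label{P:ocp}
At $t=0$, select any feasible plan $\pi^i_0$. At each $t\ge1$, select a feasible plan with
\begin{equation}\label{E:descent}
J^i_t(\pi^i_t)\le J^i_t(\hat\pi^i_t)+\varepsilon^i_t ,
\end{equation}
where $\varepsilon^i_t\ge0$ is a tolerance. Apply the first input of the selected plan.
\end{pbm}
This is the acceptance test of suboptimal MPC \cite{SMR}. It is passed with $\varepsilon^i_t=0$ by a global minimizer, by a feasible descent method started at $\hat\pi^i_t$, and by an agent that skips the optimization. Further constraints, such as a shorter control horizon, may be imposed if the shifted plan satisfies them.

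\subsection{Data Compression and Delays}
The \emph{envelope} of the predictions made by $A^j$ for the instant $l$, up to time $T$, is
\[
y^j_{l,T}=\max\{|x^j_{l|\tau}|:\ 0\le\tau\le\min(l,T)\}.
\]
Our only requirement on the network is that it does not amplify predictions, except by an additive error.

\begin{assump}\label{A:link}
There are $\xi^i_l\ge0$ such that $|\tilde w^{ij}_{l|t}|\le y^j_{l,t}+\xi^i_l$ for all $j\in G^i$ and $1\le t<l<t+H_i$.
\end{assump}
Packets carry time stamps, as in \cite{ESL}. The receiver takes the estimate for the instant $l$ from any received packet that covers $l$, and uses zero if there is none. Assumption~\ref{A:link} then holds with $\xi^i_l$ equal to the largest decoding error, for every pattern of delay, loss and reordering. If the receiver extrapolates instead of using zero, any excess over the envelope is counted in $\xi^i_l$. All estimates below hold for each realization, so no probability law for the delays is needed.

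The decoding error can be removed from Assumption~\ref{A:link}. The sender evaluates its own quantized NN, or any other compressor, and appends an upper bound $\zeta$ on the errors of the decoded states. The receiver replaces each decoded state $\hat w$ by its soft-thresholded value \cite{Donoho}
\begin{equation}\label{E:shrink}
\tilde w=\max(0,1-\zeta/|\hat w|)\,\hat w\qquad(\tilde w=0\text{ if }\hat w=0).
\end{equation}
If $|\hat w-x|\le\zeta$, then $|\tilde w|=\max(0,|\hat w|-\zeta)\le|x|$ and $|\tilde w-x|\le2\zeta$. Thus $\xi^i_l=0$, at the price of doubling the error bound. The number $\zeta$ need not tend to zero. It may be rounded up to one of finitely many values, with $\infty$ allowed, so a payload of fixed length suffices.

\begin{algorithm}
\caption{Damped distributed NMPC at agent $A^i$}\label{Alg}
\begin{algorithmic}[1]
\State \textbf{Choose} the weights $\mu^i_k$, for instance by \eqref{E:local}
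\State \textbf{Select} and transmit a feasible plan $\pi^i_0$, and apply its first input
\For{$t=1,2,\dots$}
\State \textbf{Decode} the packets that have arrived, optionally applying \eqref{E:shrink}
\State \textbf{Solve} Problem~\ref{P:ocp}, with \eqref{E:reserve} if collision avoidance is required
\State \textbf{Apply} the first input, then compress and transmit the plan
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability Analysis}
We start with an elementary inequality that determines the gain. It is applied to one agent and then to the team, and its equality case gives the converse.

\begin{lem}\label{L:gain}
Let $a,\eta>0$, $m=\sqrt{\eta+1/a}$ and $g=\eta+m\sqrt\eta$. If $z,L,v,B\ge0$ and
\begin{equation}\label{E:ellipse}
az^2+L^2/\eta\le2Lv+B,
\end{equation}
then $z+L\le gv+m\sqrt B$. For $v>0$ and $B=0$, there are $z,L>0$ for which both inequalities are equalities.
\end{lem}
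\begin{proof}
Inequality \eqref{E:ellipse} reads $az^2+(L-\eta v)^2/\eta\le\eta v^2+B$. By Cauchy--Schwarz,
\[
z+L-\eta v\le m\sqrt{\eta v^2+B}\le m\sqrt\eta\,v+m\sqrt B .
\]
For equality, take $z=v\sqrt\eta/(am)$ and $L=\eta v(1+\sqrt\eta/m)$.
\end{proof}
For each agent we accordingly define
\begin{equation}\label{E:gain}
\eta_i=\sum_{k=1}^{H_i-1}\frac1{\mu^i_k},\qquad m_i=\sqrt{\eta_i+\frac1{a_i}},\qquad g_i=\eta_i+\sqrt{\eta_i^2+\frac{\eta_i}{a_i}} .
\end{equation}

\subsection{Stability of Individual Agents without Collision Avoidance}
Fix $T\ge1$ and $\omega\ge1$. For a scalar sequence $b$, let $\|b\|^2=\sum_{l=0}^{T+H}\omega^lb_l^2$. Write $y^i=(y^i_{l,T})_l$ and $\xi^i=(\xi^i_l)_l$.

\begin{thm}\label{T:agent}
Let Assumptions~\ref{A:cost} and \ref{A:link} hold. If $\omega=1$, put $\delta_i=0$. If $\omega>1$, let Assumption~\ref{A:upper} hold as well, and put $\delta_i=m_i[\omega^H(\omega-1)\kappa_i(H+1)]^{1/2}$. Then the plans generated by Problem~\ref{P:ocp} satisfy
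\begin{equation}\label{E:agent}
(1-\delta_i)\|y^i\|\le\omega^H\Big(g_i\sum_js_{ij}\|y^j\|+g_is_i\|\xi^i\|+m_i\sqrt{B_i}\Big),
\end{equation}
where $B_i=V^i_0+\sum_{t=1}^T\omega^t\varepsilon^i_t$.
\end{thm}
\begin{proof}
We drop the index $i$ where possible. Let $d_{l,t}=|x_{l|t}-x_{l|t-1}|$ for $1\le t\le T$ and $t<l<t+H_i$. Sums involving $d_{l,t}$ run over these pairs only. Put $v_l=\sum_js_{ij}(y^j_{l,T}+\xi_l)$.

The plans $\pi_t$ and $\hat\pi_t$ have the same first state, and the damping term vanishes at $\hat\pi_t$. Hence \eqref{E:descent}, Assumption~\ref{A:cost}(iii), Assumption~\ref{A:link} and \eqref{E:basic} give
\begin{equation}\label{E:diss}
V_t+a|x_{t-1}|^2+\sum_l\mu_{l-t}d_{l,t}^2\le V_{t-1}+2\sum_ld_{l,t}v_l+\varepsilon_t .
\end{equation}
Multiplying by $\omega^t$ and summing over $t=1,\dots,T$, we obtain
\begin{multline}\label{E:sum}
\omega^TV_T+a\sum_{l=0}^{T-1}\omega^{l+1}|x_l|^2+\sum_{l,t}\omega^t\mu_{l-t}d_{l,t}^2\\
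\le B_i+(\omega-1)\sum_{t=0}^{T-1}\omega^tV_t+2\sum_{l,t}\omega^td_{l,t}v_l .
\end{multline}

We now group the terms by the predicted instant $l$. Let $z_l=|x_{l|\min(l,T)}|$ be the size of the last prediction for $l$, and let $L_l=\sum_td_{l,t}$ be the total length of its revisions. The first prediction for $l$ is made at time $\max(0,l-H_i)$. Each later one differs from its predecessor by $d_{l,t}$, except that $x_{l|l}=x_{l|l-1}$. The triangle and Cauchy--Schwarz inequalities, used as in the usual proof of Opial's inequality \cite{Opial}, give
\begin{equation}\label{E:slot}
y_{l,T}\le z_l+L_l,\qquad L_l^2\le\eta\sum_t\mu_{l-t}d_{l,t}^2 .
\end{equation}
By \eqref{E:basic}, $V_T\ge a\sum_{l\ge T}z_l^2$. Also, $\omega^{l-H}\le\omega^t\le\omega^l$ whenever $t\le l\le t+H$. The left side of \eqref{E:sum} is therefore at least $\omega^{-H}(a\|z\|^2+\|L\|^2/\eta)$, and the last term on the right is at most $2\|L\|\|v\|$. If $\omega>1$, Assumption~\ref{A:upper} gives $\sum_{t<T}\omega^tV_t\le\kappa(H+1)\|y\|^2$, since each instant belongs to at most $H+1$ plans. In both cases,
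\[
a\|z\|^2+\|L\|^2/\eta\le2\|L\|\,\omega^H\|v\|+\omega^HB_i+(\delta/m)^2\|y\|^2 .
\]
Lemma~\ref{L:gain} and \eqref{E:slot} now yield
\[
\|y\|\le\|z\|+\|L\|\le\omega^Hg\|v\|+m\,\omega^{H/2}\sqrt{B_i}+\delta\|y\| .
\]
Since $\|v\|\le\sum_js_{ij}\|y^j\|+s_i\|\xi^i\|$, this proves \eqref{E:agent}.
\end{proof}

\subsection{Stability of Individual Agents with Collision Avoidance}
Theorem~\ref{T:agent} compares the selected plan only with the shifted one. It therefore accommodates hard, nonconvex separation constraints. We use exclusive reservations of space, in the spirit of \cite{Purwin,Yared}.

Let $P^i(x)$ be the position of $A^i$ in a common frame, and let $D^i(x)$ be the open ball of radius $R_{\min}/2$ around it. The \emph{footprint} of a plan made at time $t$ is
\[
F^i_l(\pi)=D^i(x_l)\quad(t\le l\le t+H_i),\qquad F^i_l(\pi)=\bigcup_{x\in X^i_f}D^i(x)\quad(l>t+H_i).
\]
For each instant $l$, agent $A^i$ holds a region $O^i_l$ and adds to Problem~\ref{P:ocp} the constraint
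\begin{equation}\label{E:reserve}
F^i_l(\pi)\subseteq O^i_l\qquad\text{for all }l\ge t .
\end{equation}
After planning, it may remove from $O^i_l$ any part disjoint from $F^i_l(\pi^i_t)$, such as a few grid cells, and send that part to one other agent. The recipient adds the part to its own region for the instant $l$ when the message first arrives, and ignores duplicates. No acknowledgment is used.

\begin{thm}\label{T:CA}
Let the assumptions of Theorem~\ref{T:agent} hold.

(a) Suppose that, for every $l\ge0$, the initial regions $O^1_l,\dots,O^N_l$ are pairwise disjoint and $F^i_l(\pi^i_0)\subseteq O^i_l$. Then, for all delays and losses, Problem~\ref{P:ocp} with \eqref{E:reserve} remains solvable with $\varepsilon^i_t=0$, estimate \eqref{E:agent} holds, and
\[
|P^i(x^i_t)-P^j(x^j_t)|\ge R_{\min}\qquad\text{for all }t\ge0\text{ and }i\ne j.
\]

(b) If instead $A^i$ minimizes $J^i_t(1+\Phi^i_t)$ for a potential $\Phi^i_t\ge0$, as in \cite{ESL}, then \eqref{E:descent} and \eqref{E:agent} hold with $\varepsilon^i_t=\Phi^i_t(\hat\pi^i_t)J^i_t(\hat\pi^i_t)$.
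\end{thm}
\begin{proof}
(a) Invariance of $X^i_f$ gives $F^i_l(\hat\pi^i_t)\subseteq F^i_l(\pi^i_{t-1})$ for $l\ge t$. An agent never gives away its footprint. By induction, $\hat\pi^i_t$ satisfies \eqref{E:reserve}, and Theorem~\ref{T:agent} applies. For each $l$, the regions held and the parts in transit remain pairwise disjoint, since sending and receiving both preserve this property. Thus $D^i(x^i_t)$ and $D^j(x^j_t)$ are disjoint.

(b) We have $J^i_t(\pi^i_t)\le J^i_t(\pi^i_t)(1+\Phi^i_t(\pi^i_t))\le J^i_t(\hat\pi^i_t)(1+\Phi^i_t(\hat\pi^i_t))$.
\end{proof}
The initial regions in (a) exist exactly when the initial footprints are pairwise disjoint. This requires conflict-free initial plans and separated terminal sets. We do not address how to find such plans.

\subsection{Stability of Team of Agents under NMPC}
Define the gain matrix by $\Gamma_{ij}=g_is_{ij}$. It involves neither the plants, nor the constraints, nor the delays. The following is our main result.

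\begin{thm}\label{T:team}
Let Assumptions~\ref{A:cost} and \ref{A:link} hold. Let the agents run Algorithm~\ref{Alg} from feasible initial plans, either without collision avoidance or as in Theorem~\ref{T:CA}. Consider the small gain condition
\begin{equation}\label{E:SGC}
\rho(\Gamma)<1 .
\end{equation}

(a) Suppose that \eqref{E:SGC} holds and that the numbers
\[
\alpha_i=m_i\Big(V^i_0+\sum_{t\ge1}\varepsilon^i_t\Big)^{1/2}+g_is_i\Big(\sum_{l\ge0}(\xi^i_l)^2\Big)^{1/2}
\]
are finite. Then $r_i=(\sum_{t\ge0}|x^i_t|^2)^{1/2}$ satisfies $r\le(I-\Gamma)^{-1}\alpha$. In particular, $x^i_t\to0$ for every $i$.

(b) If \eqref{E:SGC} and Assumption~\ref{A:upper} hold, there are $C>0$ and $\lambda\in(0,1)$, independent of the delays, the losses and the compressor, such that
\begin{equation}\label{E:exp}
\max_i|x^i_t|\le\max_i|\pi^i_t|\le C\Big(\lambda^t\max_i|\pi^i_0|+\bar\xi+\sqrt{\bar\varepsilon}\Big),\qquad t\ge0,
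\end{equation}
where $\bar\xi=\sup_{i,l}\xi^i_l$ and $\bar\varepsilon=\sup_{i,t}\varepsilon^i_t$.

(c) Condition \eqref{E:SGC} holds on every graph if each agent chooses its weights so that
\begin{equation}\label{E:local}
\Big(\sum_{k=1}^{H_i-1}\frac1{\mu^i_k}\Big)^{-1}>2s_i+\frac{s_i^2}{a_i}.
\end{equation}
In that case $\vartheta=\max_ig_is_i<1$, and (a) gives $\max_ir_i\le\max_i\alpha_i/(1-\vartheta)$. The constants in (b) then depend only on $\vartheta$, $H$, $\max_im_i$ and $\max_i\kappa_i$, and not on $N$.
\end{thm}
\begin{proof}
(a) Take $\omega=1$. By \eqref{E:agent}, the finite vector $Y=(\|y^i\|)_i$ satisfies $(I-\Gamma)Y\le\alpha$. Hence $Y\le(I-\Gamma)^{-1}\alpha$. Since $|x^i_l|\le y^i_{l,T}$ for $l\le T$, the claim follows as $T\to\infty$.

(b) Take $p$ and $\vartheta$ from \eqref{E:p}. As $\omega\downarrow1$, all $\delta_i$ tend to $0$. We can therefore fix $\omega>1$ such that $\max_i\delta_i<1$ and $\chi=\omega^H/(1-\max_i\delta_i)$ satisfies $\chi\vartheta<1$. Dividing \eqref{E:agent} by $p_i\ge1$ and maximizing over $i$ gives
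\[
\max_i\frac{\|y^i\|}{p_i}\le\frac{\chi}{1-\chi\vartheta}\max_i\Big(m_i\sqrt{B_i}+g_is_i\|\xi^i\|\Big).
\]
Moreover,
\[
\|y^i\|^2\ge\omega^T|\pi^i_T|^2,\qquad
B_i\le\kappa_i|\pi^i_0|^2+\frac{\omega^{T+1}}{\omega-1}\bar\varepsilon,\qquad
\|\xi^i\|^2\le\frac{\omega^{T+H+1}}{\omega-1}\bar\xi^{\,2}.
\]
Dividing by $\omega^{T/2}$ proves \eqref{E:exp} at $t=T\ge1$, with $\lambda=\omega^{-1/2}$ and $C$ independent of $T$. Taking $C\ge1$ covers $t=0$.

(c) Condition \eqref{E:local} says that $\eta_i(2s_i+s_i^2/a_i)<1$. It implies $s_i\eta_i<1$ and $s_i^2(\eta_i^2+\eta_i/a_i)<(1-s_i\eta_i)^2$, hence $g_is_i<1$. Thus $\Gamma\mathbf 1\le\vartheta\mathbf 1$, which gives \eqref{E:SGC} and $(I-\Gamma)^{-1}\mathbf 1\le\mathbf 1/(1-\vartheta)$. The proof of (b) applies with $p=\mathbf 1$.
\end{proof}

\begin{rem}
Suppose that $|\pi^i_0|$ is at most a fixed multiple of $|x^i_0|$. This is so for the plan generated by $k^i_f$ in $X^i_f$ when $h^i_f$ is quadratic, because $a_i|\pi^i_0|^2\le V^i_0\le h^i_f(x^i_0)$. With the raw NN output and the potential of \cite{ESL}, estimate \eqref{E:exp} is then \eqref{E:ISpS} with residual $c=C(\bar\xi+\sqrt{\bar\varepsilon})$ for each agent. With \eqref{E:shrink}, \eqref{E:reserve} and zero tolerance, $c=0$. In particular, the reservations cannot cause a deadlock.
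\end{rem}

\begin{rem}
The proof of (a) is unchanged if $|\cdot|$ is a seminorm, such as the norm of an output. It therefore applies to the squared-norm variant of the platoon scheme in \cite{SP}, with constant spacing, constant leader speed and admissible zero input. There the followers do not know the target in advance. If every follower hears a preceding vehicle and the local problems are feasible during the initial transient, the terminal outputs equal the desired ones after finitely many steps \cite[Thm.~1]{SP}. From then on, Assumption~\ref{A:cost} holds in error coordinates with $X^i_f=\{0\}$ and $a_i\ge s_i$. By \eqref{E:local}, a constant weight $\mu^i_k>3(H-1)s_i$ makes the output errors converge to zero, also on topologies with cycles.
\end{rem}

\subsubsection{Network with Cycles}
We now show that the threshold in \eqref{E:SGC} cannot be raised. All agents have the same horizon $H\ge2$. We use two kinds of error-free links, both of the form $\tilde w^{ij}_{l|t}=x^j_{l|\tau}$. On \emph{ideal} links, $\tau=t-1$. On \emph{single-sample} links, $\tau=\max(0,l-H)$: the initial plan is sent in full, and afterwards only the last state of each plan is sent, with unit delay, much as in \cite{FS}. Both kinds satisfy Assumption~\ref{A:link} with $\xi=0$.

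We say that the data $(a_i,s_{ij},\mu^i_k)$ \emph{admit divergence} if there are bilinear agents with $U^i=\{0,1\}$, $X^i=X^i_f=\mathbb R^n$ and quadratic costs, satisfying Assumptions~\ref{A:cost} and \ref{A:upper} with these data, that have the following property. When $\pi^i_0$ minimizes $V^i$ and every later plan minimizes $J^i_t$, there are arbitrarily small initial states from which $\max_i|x^i_t|$ grows exponentially. The next lemma reduces this property to scalar inequalities.

\begin{lem}\label{L:real}
Let $\mu^i_k\ge0$, fix one of the two kinds of links, and let $\mathcal I$ be a nonempty set of agents. For $i\in\mathcal I$, $t\ge0$ and $t<l\le t+H$, let $c^i_{l|t}>0$, with $c^i_{l+1|t+1}=c^i_{l|t}$ whenever $t\ge H$. Suppose that
\begin{multline}\label{E:Delta}
\Delta^i_t=a_i(c^i_{t+H|t})^2+\sum_{l=t+1}^{t+H-1}\Big[a_i\big((c^i_{l|t})^2-(c^i_{l|t-1})^2\big)+\mu^i_{l-t}(c^i_{l|t}-c^i_{l|t-1})^2\\
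+2(c^i_{l|t}-c^i_{l|t-1})\sum_{j\in\mathcal I}s_{ij}c^j_{l|\tau}\Big]<0
\end{multline}
for all $i\in\mathcal I$ and $t\ge1$. Then the data admit divergence over these links.
\end{lem}
\begin{proof}
\emph{Plants.} Let $\theta>0$, $\lambda>1$ and $n=H^2+H+1$. Choose a basis of $\mathbb R^n$ consisting of unit vectors $e_*$ and $e_{t,k}$, for $0\le t\le H$ and $1\le k\le H$, all within distance $\theta$ of one fixed unit vector. All agents use this basis. For $i\in\mathcal I$, omitting the index, put
\[
b_{t,k}=\lambda^{t+k}c_{t+k|t}\,e_{\min(t,H),k}\quad(t\ge0,\ 1\le k\le H),\qquad b_{t,H+1}=0 .
\]
Then $b_{t+1,k}=\lambda b_{t,k}$ for $t\ge H$. Define linear maps $A_0,A_1$ on the basis formed by $e_*$ and the $b_{t,k}$ with $t,k\le H$ by
\[
A_0e_*=A_1e_*=b_{0,1},\quad A_0b_{t,k}=b_{t,k+1},\quad A_1b_{t,1}=b_{t+1,1},\quad A_1b_{t,k}=b_{t,k+1}\ \ (k\ge2).
\]
By linearity these relations hold for all $t\ge0$. The map $A_0$ is nilpotent. Let $f(x,u)=A_0x+u(A_1-A_0)x$, $k_f=0$ and $x_0=e_*$. Agents outside $\mathcal I$ have $A_0=A_1=0$ and $x_0=0$, so their planned states are zero.

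\emph{Costs.} For $M>0$, let
\[
h=\frac a2|x|^2,\quad q=\frac a2\Big|x+\frac2a\sum_js_{ij}w^j\Big|^2,\quad
h_f=(a+\theta)\sum_{\nu\ge0}|A_0^\nu x|^2+M\sum_{\nu\ge1}|A_0^\nu x|^2 .
\]
Up to a function of $w$, the sum $h+q$ equals $a|x|^2+2\sum_js_{ij}x^Tw^j$. Also, $\ell=a|x|^2$ and $h_f(A_0x)-h_f(x)\le-(a+\theta)|x|^2$. Thus Assumptions~\ref{A:cost} and \ref{A:upper} hold.

\emph{Closed loop.} We choose the parameters so that, by induction on $t$, every agent in $\mathcal I$ selects $x_{t+k|t}=b_{t,k}$ for $1\le k\le H$. At $t=0$, the cost of this trajectory does not involve $M$. Every other trajectory ends at some $b_{\nu,k}$ with $k<H$, so its cost tends to infinity with $M$.

At $t\ge1$ the state is $b_{t-1,1}$. A trajectory is determined by the number $\nu$ of leading ones in the input sequence. The value $\nu=0$ gives the shifted plan, and $\nu=1$ gives the desired one. Neither cost involves $M$, and the second minus the first tends to $\Delta^i_t$ as $(\theta,\lambda)\to(0,1)$. If $\nu\ge2$, the trajectory ends at $b_{t+\nu-1,H-\nu+1}$, and its cost tends to infinity with $M$.

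For $t\ge2H$, all vectors in the problem at time $t+1$ are $\lambda$ times those at time $t$, so all costs are multiplied by $\lambda^2$. Hence only finitely many comparisons are needed. First fix $\theta>0$ and $\lambda>1$ so that $\nu=1$ is always strictly cheaper than $\nu=0$. Then fix $M$ large enough to exclude the remaining trajectories, including those at $t=0$. The desired state trajectory is now the unique minimizer at each step. Therefore $|x_t|=\lambda^tc_{t|t-1}$, and $c_{t|t-1}$ is eventually constant. By homogeneity, the initial states can be scaled by any common positive factor.
\end{proof}

\begin{thm}\label{T:converse}
Let all agents have the same horizon $H\ge2$.

(a) If $\rho(\Gamma)>1$, the data admit divergence over single-sample links.

(b) If $a_i=a$, $s_i=s>0$ and $\mu^i_k=\mu_k$ for all $i$, and $1/\eta\le s+s^2/a$, the data admit divergence over ideal links.

(c) If all $\mu^i_k=0$ and the edges with $s_{ij}>0$ contain a directed cycle, the data admit divergence over ideal links, however small the $s_{ij}$ are.
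\end{thm}
\begin{proof}
(a) Let $p\ge0$ be nonzero with $\Gamma p=\rho(\Gamma)p$, and let $\mathcal I=\{i:p_i>0\}$. Fix $i\in\mathcal I$. Lemma~\ref{L:gain} with $v=p_i/g_i$ gives $z,L>0$ such that
\[
z+L=p_i,\qquad a_iz^2+L^2/\eta_i=2Lv .
\]
Put $d_k=L/(\eta_i\mu^i_k)$, so that $\sum_kd_k=L$ and $\sum_k\mu^i_kd_k^2=L^2/\eta_i$. For $l\ge1$, let $c^i_{l|t}=p_i$ at $t=\max(0,l-H)$, and let $c^i_{l|t}=c^i_{l|t-1}-d_{l-t}$ at later times $t<l$.

Write $\bar c_k=p_i-\sum_{k'=k}^{H-1}d_{k'}$, so that $\bar c_1=z$ and $\bar c_H=p_i$. Then $c^i_{t+k|t}\ge\bar c_k>0$, with equality in the first inequality for $t\ge H$. Consequently, for $t\ge1$ and $1\le k<H$,
\[
(c^i_{t+k|t-1})^2-(c^i_{t+k|t})^2=d_k(2c^i_{t+k|t}+d_k)\ge\bar c_{k+1}^2-\bar c_k^2 .
\]
These lower bounds sum to $p_i^2-z^2$. On single-sample links, $c^j_{l|\tau}=p_j$, and $\sum_js_{ij}p_j=\rho(\Gamma)v$. Thus
\[
\Delta^i_t\le a_iz^2+L^2/\eta_i-2L\rho(\Gamma)v=2Lv(1-\rho(\Gamma))<0,
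\]
and Lemma~\ref{L:real} applies.

For (b) and (c), give all agents in $\mathcal I$ the same numbers $c^i_{t+k|t}=\bar c_k$, where $0<z=\bar c_1<\dots<\bar c_H=1$. Let $d_k=\bar c_{k+1}-\bar c_k$ and $s_i'=\sum_{j\in\mathcal I}s_{ij}$. Since $-2d_k\bar c_{k+1}=\bar c_k^2-\bar c_{k+1}^2-d_k^2$, ideal links give
\[
\Delta^i_t=(a_i+s_i')z^2-s_i'+\sum_k(\mu^i_k-s_i')d_k^2 .
\]
In (b), let $\mathcal I$ contain all agents, and take $z=1/(1+\eta(a+s))$ and $d_k=(1-z)/(\eta\mu_k)$. Then
\[
\Delta^i_t<(a+s)z^2+\frac{(1-z)^2}{\eta}-s=\frac{a+s}{1+\eta(a+s)}-s\le0 .
\]
In (c), let $\mathcal I$ be the cycle. Then all $s_i'>0$, and $\Delta^i_t<0$ for small $z$. Lemma~\ref{L:real} applies in both cases.
\end{proof}

\begin{rem}
Apart from the boundary $\rho(\Gamma)=1$, which we leave open, \eqref{E:SGC} is the weakest sufficient condition that uses only $(a_i,s_{ij},\mu^i_k)$. It may be conservative for a particular plant. For identical weights, ideal links require $1/\eta>s+s^2/a$, whereas $1/\eta>2s+s^2/a$ suffices for all links. Delays, losses and compression together thus cost less than a factor of two in worst-case damping. If $a_i>s_i$, the examples can use $h=(a_i-s_i)|x|^2$ and $q=\sum_js_{ij}|x+w^j|^2$, which changes $h+q$ only by a function of $w$. On a bipartite graph, negating the states on one side then gives examples with the usual formation cost $\sum_js_{ij}|x-w^j|^2$.
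\end{rem}

\subsubsection{Weakly Connected Network}
Edges that lie on no cycle place no demand on the damping.
\begin{corol}
Condition \eqref{E:SGC} holds if each agent satisfies \eqref{E:local} with $s_i$ replaced by the sum of $s_{ij}$ over its own strongly connected component. On an acyclic graph, any positive weights $\mu^i_k$ satisfy \eqref{E:SGC}.
\end{corol}
\begin{proof}
Ordering the components makes $\Gamma$ block triangular, as in \cite{DRW}. By the computation in Theorem~\ref{T:team}(c), all row sums of the diagonal blocks are less than one.
\end{proof}

\subsection{Stability of Team of Agents under Other Costs}
By Theorem~\ref{T:converse}(c), a guarantee for the undamped cost of \cite{ESL} on a graph with cycles must use more than $a_i$ and $s_{ij}$. One controllability constant per agent is enough.

\begin{prop}
Let Assumption~\ref{A:cost} hold, let all $\mu^i_k=0$, and let each agent minimize $J^i_t$ exactly, with no additional constraints. Suppose that from every feasible state $x$ the minimum of $V^i$ is attained and is at most $\beta_ia_i|x|^2$, where $\beta_i\ge1$. Suppose that at time $t$ the estimates of each neighbor are either zero or decoded with \eqref{E:shrink} from a single packet with any time stamp $\tau<t$. If
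\[
\Gamma^0=\operatorname{diag}\big(\sqrt{1-1/\beta_i}\big)+\big[2s_{ij}/a_i\big]_{ij}
\]
satisfies $\rho(\Gamma^0)<1$, then $\max_i|x^i_t|\le C\lambda^t\max_i(V^i_0)^{1/2}$, with $C>0$ and $\lambda<1$ independent of the delays and losses.
\end{prop}
\begin{proof}
Define $E^i_t\ge0$ by $a_i(E^i_t)^2=V^i_t-a_i|x^i_t|^2$. By \eqref{E:basic}, $\sum_{l>t}|x^i_{l|t}|^2\le(E^i_t)^2$. Let $\pi^\circ$ minimize $V^i$ from $x^i_t$, and define $E^\circ$ from $\pi^\circ$ in the same way. Then
\[
a_i(E^\circ)^2\le(1-1/\beta_i)V^i(\pi^\circ)\le(1-1/\beta_i)V^i(\hat\pi^i_t)\le(1-1/\beta_i)a_i(E^i_{t-1})^2 .
\]
Let $\bar E^j_t$ be the maximum of $E^j_\tau$ over $\max(0,t-H)\le\tau<t$. Older packets cover no instant after $t$, so $\sum_{l>t}|\tilde w^{ij}_{l|t}|^2\le(\bar E^j_t)^2$. From $J^i_t(\pi^i_t)\le J^i_t(\pi^\circ)$, Assumption~\ref{A:cost}(iii) and Cauchy--Schwarz,
\[
a_i\big((E^i_t)^2-(E^\circ)^2\big)\le2(E^i_t+E^\circ)\sum\nolimits_js_{ij}\bar E^j_t .
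\]
Hence $E^i_t\le E^\circ+(2/a_i)\sum_js_{ij}\bar E^j_t$, and so $E_t\le\Gamma^0\bar E_t$. Take $p$ and $\vartheta$ from \eqref{E:p} for $\Gamma^0$. Induction gives $E^i_t\le\vartheta^{t/H}p_i\max_jE^j_0$. The claim follows from $|x^i_{t+1}|\le E^i_t$ and \eqref{E:basic}.
\end{proof}

In the other direction, the quadratic bounds can be dropped if the damping term may be nonquadratic. We then obtain no rate, no uniformity in $N$ and no converse.

\begin{prop}
Let Assumption~\ref{A:link} hold with $\xi=0$, and let $\varepsilon=0$. Let Assumption~\ref{A:cost} hold with the right side of (i) replaced by $\underline r(|x|)$, where $\underline r\in\mathcal K_\infty$, and the right side of (iii) replaced by $|x-x'|\,\sigma(\max_j|w^j|)$, where $\sigma\ge0$ is bounded and nondecreasing. In \eqref{E:cost}, replace each damping term $\mu^i_kd^2$ by
\[
\varphi(d)=\sup_{z\ge0}\big[2NHd\,\sigma(H\max(z,d))-\underline r(z)\big].
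\]
Then $\sum_t\underline r(\max_i|x^i_t|)\le2\sum_iV^i_0$ on every graph, so all states converge to zero. If $\sigma(0^+)=0$, then $\varphi(d)=o(d)$ as $d\to0$.
\end{prop}
\begin{proof}
The function $\varphi$ is finite and nonnegative, and $\varphi(0)=0$. Derive \eqref{E:diss} with the new bounds, and sum over $1\le t\le T$ and over all agents. With $z^i_l$ and $d^i_{l,t}$ as in the proof of Theorem~\ref{T:agent},
\[
\sum_{i,l}\underline r(z^i_l)+\sum_{i,l,t}\varphi(d^i_{l,t})\le\sum_iV^i_0+\sum_{i,l,t}d^i_{l,t}\,\sigma\big(\max_jy^j_{l,T}\big).
\]
Fix $l$, and let $z=\max_iz^i_l$ and $d=\max_{i,t}d^i_{l,t}$, with $d=0$ if there is no revision. The first inequality in \eqref{E:slot} gives $y^j_{l,T}\le H\max(z,d)$. The instant $l$ therefore contributes at most $NHd\,\sigma(H\max(z,d))\le(\underline r(z)+\varphi(d))/2$ to the right side. It contributes at least $\underline r(z)+\varphi(d)$ to the left side. The bound follows as $T\to\infty$.

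Finally, fix $\delta>0$. For small $d\le\delta$, the bracket defining $\varphi(d)$ is negative for all $z\ge\delta$. Hence $\varphi(d)/d\le2NH\sigma(H\delta)$, which proves the last claim.
\end{proof}
A coupling cost that is Lipschitz in $x$ with constant $L_{qx}$, as in \cite[Thm.~2]{ESL}, is covered by $\sigma\equiv2L_{qx}$. The penalty is then linear, like those of \cite{Zheng,SP}.

\section{Design Example}
We evaluate the bounds for the weights of the five-vehicle example in \cite{ESL}, applied to regulation about a fixed formation. This is a calculation; no simulation is reported. The state weight is $Q$, and each coupling weight is a multiple of $Q$ with factor at most $0.25$. In the coordinates $Q^{1/2}x$, an agent with at most four neighbors has $s_i\le1$ and $a_i=1+s_i$. The right side of \eqref{E:local} is then at most $2.5$.

Choose $\mu^i_k=3k(k+1)$, which damps the near future least. Then $\eta_i=(1-1/H_i)/3<1/3$ for every horizon, so
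\[
g_is_i\le\tfrac13+\sqrt{\tfrac19+\tfrac16}<0.8604,\qquad m_i^2\le\tfrac43 .
\]
Suppose that the terminal ingredients satisfy Assumption~\ref{A:cost}(ii), that \eqref{E:shrink} is used and that $\varepsilon=0$. Theorem~\ref{T:team}(c) gives
\[
\sum_{t\ge0}(x^i_t)^TQx^i_t\le69\max_jV^j_0\qquad\text{for every }i .
\]
This bound holds for any number of vehicles with at most four neighbors each, any horizon, any NN size and any sequence of delays and losses.

\section{Conclusion}
For nominal decoupled agents with standard terminal conditions and costs of quadratic type, damping the revisions of a plan yields a small gain condition on the cost weights alone. The condition can always be met by local tuning, and its threshold is sharp over this class of agents for a common horizon. Together with shrinkage of the decoded plans, it strengthens the practical stability of \cite{ESL} under bounded delays to convergence under arbitrary delays and losses. The convergence is exponential under a quadratic upper bound on the cost. Process disturbances, the boundary case $\rho(\Gamma)=1$ and the exact threshold for linear agents are left for future work.

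\end{document}
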